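# A Short Proof of the Kojima–Megiddo–Mizuno Theorem on Conjugate Directions and the Analytic Center

Claude

*Autonomous unpublished manuscript*

Let $F$ be the logarithmic potential function of an $n$-dimensional polytope, let $\omega$ be its analytic center, and measure distances in the norm given by $\nabla^2F(\omega)$. Kojima, Megiddo and Mizuno proved that, starting from an interior point $v$ at distance $\epsilon\le 1/6$ from $\omega$, one cycle of exact line searches along $n$ $\nabla^2F(v)$-conjugate directions ends within $23\sqrt n\,\epsilon^2$ of $\omega$. We give a short, self-contained proof, which uses neither a quadratic approximation of $F$ nor a Newton iteration. Under the same hypotheses it yields the bound $6\sqrt n\,\epsilon^2$.

*Keywords:* Analytic center; Polytope; Logarithmic potential function; Conjugate direction method; Interior-point method

*AMS Subject Classification Numbers:* 90C05 (Linear programming), 90C51 (Interior-point methods)

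## 1. INTRODUCTION

Let $P=\{x\in R^n: a_i^Tx\ge b_i\ (i=1,\dots,m)\}$, and suppose that $P_{\rm int}=\{x\in R^n: a_i^Tx>b_i\ (i=1,\dots,m)\}$ is nonempty and bounded. The logarithmic potential function

$$F(x)=-\sum_{i=1}^m\log(a_i^Tx-b_i)\qquad(x\in P_{\rm int})$$

has a positive definite Hessian and tends to $+\infty$ at the boundary. It therefore has exactly one minimizer $\omega$, the analytic center of $P$ [8], and exactly one minimizer on each line that meets $P_{\rm int}$. Every $x\in P_{\rm int}$ determines an inner product and a norm,

$$\langle\xi,\eta\rangle_x=\xi^T\nabla^2F(x)\eta=\sum_{i=1}^m\frac{(a_i^T\xi)(a_i^T\eta)}{(a_i^Tx-b_i)^2},\qquad \|\xi\|_x=\sqrt{\langle\xi,\xi\rangle_x}.$$

Renegar's algorithm for linear programming [7] rests on the quadratic convergence of Newton's method to $\omega$ in the norm $\|\cdot\|_\omega$. For general smooth functions, conjugate gradient methods are known to achieve a quadratic rate in cycles of $n$ steps under suitable local assumptions (see, *e.g.* [1] and [3, Appendix B]). Kojima, Megiddo and Mizuno [4] obtained an explicit estimate of this kind for $F$ and the following method. Take $v\in P_{\rm int}$ and a basis $d^1,\dots,d^n$ of $R^n$ that is orthonormal for $\langle\cdot,\cdot\rangle_v$.

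**Conjugate Direction Method (One Cycle).** Start from $y^0=v$. For $k=1,\dots,n$, let $y^k$ be the minimizer of $F$ over the points of $P_{\rm int}$ on the line $\{y^{k-1}+\nu d^k:\nu\in R\}$.

THEOREM 1.1 (Theorem 1.2 of [4]) *If $\epsilon=\|v-\omega\|_\omega\le1/6$, then $\|y^n-\omega\|_\omega\le23\sqrt n\,\epsilon^2$.*

The proof in [4], the only earlier one we know, passes through the quadratic approximation of $F$ at $v$. It bounds the error in the gradient of this approximation and deduces that the two functions have nearby minimizers on affine subspaces. It then compares $y^n$ with the Newton point, and the Newton point with $\omega$. A lemma of Vaidya [9] is used to keep the iterates near $\omega$.

We compare the iterates with $\omega$ directly. The optimality condition of the $k$th line search says that $y^k-\omega$ is *exactly* orthogonal to $d^k$ in an inner product whose weights are within a factor $1+O(\epsilon)$ of those of $\langle\cdot,\cdot\rangle_v$. Hence the $d^k$-coordinate of the error is $O(\epsilon^2)$ after step $k$, and the later steps leave it unchanged. This gives the following form of Theorem 1.1.

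THEOREM 1.2 *If $\epsilon=\|v-\omega\|_\omega\le1/6$, then $\|y^n-\omega\|_\omega\le6\sqrt n\,\epsilon^2$.*

Two ideas are retained from [4]: confining the iterates to a level set, and expanding the error in the conjugate basis, which is classical [2]. The bounds on $F$ in Lemma 2.1 are simple forms of standard estimates (see [9] and [5, Section 4.1]). The gradient formula in (1) is a polyhedral instance of the scaling-point identity of Nesterov and Todd [6]. Everything we use is proved below.

## 2. BASIC ANALYSIS

### 2.1. Normalization and Notation

Translate $P$ so that $\omega=0$, and divide each inequality by its slack at $\omega$, so that every $b_i=-1$. The rescaling only adds a constant to $F$, so neither the norms nor the method are affected. The equation $\nabla F(\omega)=0$ now reads $\sum_i a_i=0$. Therefore

$$F(x)=\sum_{i=1}^m\bigl(a_i^Tx-\log(1+a_i^Tx)\bigr),\qquad \nabla F(x)=\sum_{i=1}^m\frac{a_i^Tx}{1+a_i^Tx}\,a_i. \tag{1}$$

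Writing $u_i=a_i^Tv$, we also have

$$\|\xi\|_\omega^2=\sum_{i=1}^m(a_i^T\xi)^2,\qquad \langle\xi,\eta\rangle_v=\sum_{i=1}^m\frac{(a_i^T\xi)(a_i^T\eta)}{(1+u_i)^2}. \tag{2}$$

From now on $\epsilon=\|v\|_\omega\le1/6$. Thus $\sum_i u_i^2=\epsilon^2$, and in particular $|u_i|\le\epsilon$.

### 2.2. A Level Set of the Potential Function

LEMMA 2.1 *If $y\in P_{\rm int}$ and $F(y)\le F(v)$, then $\|y\|_\omega\le\epsilon/(1-\epsilon)\le6\epsilon/5$.*

*Proof* Let $r=\|y\|_\omega$. For $t>-1$,

$$t-\log(1+t)=t^2\int_0^1\frac{\tau\,d\tau}{1+\tau t}.$$

The denominator lies in $(0,1+r]$ when $t=a_i^Ty$, and is at least $1-\epsilon$ when $t=u_i$. Summing over $i$ and using (1) and (2), we get

$$\frac{r^2}{2(1+r)}\le F(y)\le F(v)\le\frac{\epsilon^2}{2(1-\epsilon)}.$$

The leftmost expression is strictly increasing in $r\ge0$, and it equals the rightmost one at $r=\epsilon/(1-\epsilon)$. ∎

## 3. PROOF OF THE MAIN THEOREM

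Fix $k\in\{1,\dots,n\}$ and put $z_i=a_i^Ty^k$. A line search never increases $F$, so Lemma 2.1 gives

$$|z_i|\le\|y^k\|_\omega\le 6\epsilon/5\le1/5.$$

The $k$th line search makes $\nabla F(y^k)^Td^k=0$, and all later steps are $\langle\cdot,\cdot\rangle_v$-orthogonal to $d^k$. Hence, by (1) and (2),

$$\langle y^n,d^k\rangle_v=\langle y^k,d^k\rangle_v-\nabla F(y^k)^Td^k=\sum_{i=1}^m\frac{a_i^Td^k}{1+u_i}\;z_i\left(\frac1{1+u_i}-\frac{1+u_i}{1+z_i}\right). \tag{3}$$

The factor in parentheses satisfies

$$\left|\frac1{1+u_i}-\frac{1+u_i}{1+z_i}\right|=\left|\frac{z_i-u_i}{1+z_i}-\frac{u_i}{1+u_i}\right|\le\frac{11\epsilon/5}{4/5}+\frac{\epsilon}{5/6}\le4\epsilon.$$

Applying the Cauchy–Schwarz inequality to (3), we obtain

$$|\langle y^n,d^k\rangle_v|\le4\epsilon\,\|d^k\|_v\,\|y^k\|_\omega\le\tfrac{24}5\,\epsilon^2.$$

Finally, (2) and $0<1+u_i\le7/6$ give $\|y^n\|_\omega\le\frac76\|y^n\|_v$. Since $d^1,\dots,d^n$ is an orthonormal basis for $\langle\cdot,\cdot\rangle_v$,

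$$\|y^n-\omega\|_\omega\le\frac76\left(\sum_{k=1}^n\langle y^n,d^k\rangle_v^2\right)^{1/2}\le\frac{28}5\sqrt n\,\epsilon^2\le6\sqrt n\,\epsilon^2.$$

This proves Theorem 1.2, and with it Theorem 1.1. ∎

## 4. CONCLUDING REMARKS

The same proof covers inexact line searches. Keep the assumptions on $v$ and $d^1,\dots,d^n$, and suppose only that each $y^k=y^{k-1}+\nu_kd^k$ lies in $P_{\rm int}$ and satisfies $F(y^k)\le F(v)$ and $|\nabla F(y^k)^Td^k|\le\delta$. Then $\langle y^n,d^k\rangle_v$ differs from the sum in (3) by at most $\delta$, and so

$$\|y^n-\omega\|_\omega\le\sqrt n\left(\tfrac{28}5\,\epsilon^2+\tfrac76\,\delta\right).$$

Conjugacy with respect to the fixed matrix $\nabla^2F(v)$ remains essential to the argument, because it is what preserves the $k$th coordinate after step $k$. The question raised in [4] about conjugate gradient methods, whose directions are generated during the cycle, is not addressed here.

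## References

[1] A.I. Cohen, Rate of convergence of several conjugate gradient algorithms, *SIAM J. Numer. Anal.*, **9** (1972), 248–259.

[2] M. Hestenes, *Conjugate Direction Methods in Optimization*, Springer-Verlag, New York, 1980.

[3] S. Karimi and S. Vavasis, Nonlinear conjugate gradient for smooth convex functions, arXiv:2111.11613, 2021.

[4] M. Kojima, N. Megiddo and S. Mizuno, A conjugate direction method for approximating the analytic center of a polytope, *J. of Inequal. & Appl.*, **2** (1998), 181–194.

[5] Yu. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[6] Yu. Nesterov and M.J. Todd, Self-scaled barriers and interior-point methods for convex programming, *Mathematics of Operations Research*, **22** (1997), 1–42.

[7] J. Renegar, A polynomial-time algorithm based on Newton's method for linear programming, *Mathematical Programming*, **40** (1988), 59–94.

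[8] G. Sonnevend, An 'analytical centre' for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming, in: *Lecture Notes in Control and Information Sciences*, Vol. 84, Springer-Verlag, New York, 1985, pp. 866–876.

[9] P.M. Vaidya, A locally well-behaved potential function and a simple Newton-type method for finding the center of a polytope, in: N. Megiddo, Ed., *Progress in Mathematical Programming: Interior-Point and Related Methods*, Springer-Verlag, New York, 1989.
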